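# The cost of fixed measurement axes in pure qubit estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of an unknown pure qubit from $N$ copies, measured one at a time along axes chosen in advance. When $N$ and the number $k$ of axes grow, at any relative rate, the best average fidelity is
$$1-\frac1N-(1+o(1))\left(\frac{\kappa}{Nk^2}+\frac{2\ln N}{N^2}\right),$$
where $\kappa=0.5859\ldots$ is a constant of the triangular lattice. Fixed measurements therefore waste asymptotically at least $2\ln N$ copies as compared to collective ones. This minimum can be reached precisely when $k\gg\sqrt{N/\ln N}$.

## 1. Introduction

The simplest way to identify a quantum state is to choose a few measurements beforehand and repeat them many times. For $N$ copies of a completely unknown pure qubit, the benchmark is the fidelity $F_{\rm CM}=(N+1)/(N+2)$ of the best collective measurement [1]. Bagan, Baig, Monras and Muñoz-Tapia [2] found that three orthogonal axes, with the optimal guess, give $F=1-13/(12N)+\cdots$. They also found that for equatorial states two axes already reach the corresponding collective bound at leading order. This contrast raises three questions: *i*) what replaces $13/12$ when $k$ axes are allowed, *ii*) what loss remains when there is no limit on $k$, and *iii*) at what point do further axes stop helping?

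Several facts are known. Uniformly random axes give $1-F\sim1/N$ [3,4], whereas no finite measurement has isotropic Fisher information at every pure state [5]. The coefficient of $1/N$ has been evaluated for the Platonic solids [6]. Warsi, Dasgupta and Hayashi [7] recover the collective coefficient from finite meshes, letting first $N$ and then the mesh size tend to infinity. The closest work is that of Xiao, Yang and Zhu [8], who study the mean anisotropy of the Fisher information of $k$ bases. They show that mutually unbiased bases minimise it when they exist, and that random bases give a value proportional to $1/k$. For qubits, their lower bound on this quantity is vacuous once $k\ge4$. These results concern the order $1/N$, and we know of no determination of the next term for fixed measurements.

Here we answer the three questions. We express the result through the *loss*
$$D=N+2-\frac1{1-F},\tag{1}$$
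so that $F$ equals the collective fidelity of $N-D$ copies. We show that $D$ consists of a geometric part, which depends on the axes, and a logarithmic part, which does not. The latter is caused by rare outcomes that point almost opposite to the true state.

Section 2 relates the fidelity to the anisotropy. Section 3 computes the loss of a given scheme, and section 4 optimises the axes. One step, the sharp lower bound for the constant $\kappa$, uses the recent solution of the planar Cohn–Kumar conjecture [9]. Without that step the constant is confined to the interval $[1/2,\kappa]$, and nothing else changes.

## 2. Fidelity and anisotropy

The Bloch vector $n$ is distributed with the uniform probability measure $dn$. We write $P=P_n$ for the projector on the tangent plane at $n$, $\nabla$ for the covariant derivative on the sphere, and $\mathcal L$ for the Laplacian. The symbol $E$ averages over $n$ and the outcomes, and $\|X\|^2=E|X|^2$. Constants are denoted by $C$.

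In a *fixed scheme*, copy $i$ undergoes a POVM that does not depend on the other outcomes. Refining a POVM cannot lower the optimal fidelity, so we take its elements to be $(1+y\cdot\sigma)\,\nu_i(dy)$. Here $\nu_i$ is a probability measure on the sphere with zero mean. A von Neumann measurement along $m_i$ has mass $1/2$ at each of $\pm m_i$. We put $\nu=N^{-1}\sum_i\nu_i$.

The likelihood of the outcomes $y_1,\dots,y_N$ is $p=\prod_i r_i$, with $r_i=1+y_i\cdot n$. Under $E$, each $r_i$ has density $r/2$ on $[0,2]$, whatever the measurement. Define
$$s_i=\frac{Py_i}{r_i},\qquad Q_i=2s_is_i^{T}-|s_i|^2P,\qquad s=\sum_i s_i=\nabla\ln p,\qquad Q=\sum_iQ_i .$$
The $Q_i$ are traceless symmetric operators on the tangent plane. For such operators we use $\langle S,T\rangle=\frac12\operatorname{tr}ST$, so that $|Ta|=|T||a|$ for every tangent vector $a$. Direct calculation gives
$$|Q_i|=|s_i|^2=\frac{2-r_i}{r_i},\qquad \nabla s=-\tfrac12(NP+Q),\qquad \operatorname{div}s=-N,\qquad \|s\|^2=N.\tag{2}$$

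Let $M$ be any guess. Put $f=(1+M\cdot n)/2$, $\epsilon=1-Ef$ and $A=PM$. Then $\nabla A=-(M\cdot n)P$, and an integration by parts gives
$$E[A\cdot s]=2(1-2\epsilon),\qquad |A|^2=4f(1-f).\tag{3}$$
Expanding a square, we obtain the exact identity
$$\epsilon\left(1+\frac4N\right)=\frac1N+E(1-f)^2+\frac{\|NA-2s\|^2}{4N^2}.\tag{4}$$
From now on $F$ and $D$ refer to the optimal guess.

The Fisher information matrix is $\frac N2(P+Z)$, where $Z(n)=N^{-1}E[Q\,|\,n]$ and $|Z|\le1$. We define the *anisotropy* of the scheme by
$$\Delta=\int|Z|^2\,dn .$$
This is four times the quantity studied in [8].

To compute it, let $g(t)=(1+t)\ln(1+t)$. Since $g''=1/(1+t)$, the field $Z$ is twice the traceless Hessian of $\Phi(n)=\int g(y\cdot n)\,\nu(dy)$. Write $\lambda_l=l(l+1)$, and let $P_l$ be the Legendre polynomials. Bochner's formula gives $\Delta=\sum_l\lambda_l(\lambda_l-2)\|\Phi_l\|^2$, where $\Phi_l$ is the harmonic component of degree $l$. Rodrigues' formula gives
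$$\frac12\int_{-1}^1 gP_l\,dt=\frac{2(-1)^l}{\lambda_l(\lambda_l-2)}\qquad(l\ge2).$$
Therefore
$$\Delta=\sum_{l\ge2}\frac{4e_l}{\lambda_l(\lambda_l-2)},\qquad e_l=(2l+1)\iint P_l(y\cdot y')\,\nu(dy)\,\nu(dy')\ge0.\tag{5}$$
For von Neumann measurements only even $l$ contribute. The even part of $g$ is $\ln2-h(\frac{1+t}2)$, where $h$ is the binary entropy in nats, and its mean is $\ln 2-\frac12$. Hence
$$\Delta=1-\frac2{N^2}\sum_{i,j}h\!\left(\frac{1+m_i\cdot m_j}2\right).\tag{6}$$

We consider arbitrary sequences of schemes with $N\to\infty$, and set
$$\eta=\frac1N,\qquad \Lambda=N\Delta+2\ln N,\qquad \Gamma(n)=\int\frac{\nu(dy)}{\sqrt{1+y\cdot n+\eta}} .$$
By (5) and $e_1=0$, the condition $\Delta\to0$ forces $\nu$ to converge weakly to $dn$. We will also need
$$\|\Gamma\|^2=o(\Lambda).\tag{7}$$
To prove this, note that Cauchy–Schwarz gives $\|\Gamma\|^2\le C\ln N$. This suffices along any subsequence on which $\Delta$ is bounded away from zero. If $\Delta\to0$, split the integral at $1+y\cdot n=c$ and apply Cauchy–Schwarz to the singular part:
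$$\|\Gamma\|^2\le \frac2c+C\ln N\,\sup_n\nu\{y:1+y\cdot n<c\}.$$
The supremum tends to $c/2$, and $c>0$ is arbitrary. This proves (7).

## 3. Fixed local measurements

We now prove two statements. First, *every sequence of fixed schemes satisfies*
$$D\ge(1-o(1))\,(N\Delta+2\ln N).\tag{8}$$
Second, *every sequence of fixed von Neumann schemes with $\Delta\to0$ satisfies*
$$D=(1+o(1))\,(N\Delta+2\ln N).\tag{9}$$

### 3.1 Lower bound on the loss

We add a second-order test function to the van Trees inequality [10], in the manner of Bhattacharyya [11]. The key fact is that $\nabla A$ has no traceless part, for any guess.

Let
$$T=\sum_iT_i,\qquad T_i=\chi_iQ_i,\qquad \chi_i=\frac{r_i^2}{(r_i+\eta)^2}.$$
The field $T_i$ is smooth in $n$, and $|\nabla T_i|\le C(r_i+\eta)^{-3/2}$. For $j=1,2$,
$$E\,\chi_i^{\,j}|Q_i|^2=\frac12\int_0^2\left(\frac r{r+\eta}\right)^{2j}\frac{(2-r)^2}{r}\,dr=2\ln N+O(1).\tag{10}$$
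This integral is the origin of the logarithm.

Put $Z'=N^{-1}E[T\,|\,n]$. Then $|Z-Z'|\le 4\int\eta\,(1+y\cdot n+\eta)^{-1}\nu(dy)$, so $\|Z-Z'\|^2\le C\eta$. Given $n$, the outcomes are independent, and the conditional means of $Q_i$ and $T_i$ have norm at most one. Separating means from fluctuations and using (10), we find
$$E\langle Q,T\rangle=N\big(\Lambda+O(\sqrt\Lambda)\big),\qquad \|T\|^2=N\big(\Lambda+O(\sqrt\Lambda)\big).\tag{11}$$
The same separation and (7) give
$$\|\nabla T\|^2\le CN^2\|\Gamma\|^2+CN\int_0^2\frac{r\,dr}{(r+\eta)^3}=o(N^2\Lambda).\tag{12}$$

Our test field is $B=p^{-1}\operatorname{div}(pT)=\operatorname{div}T+Ts$. Since $ps=\nabla p$ is smooth, the zeros of $p$ produce no boundary terms when we integrate by parts. Using that $T$ is traceless, we obtain
$$E[A\cdot B]=0,\qquad E[s\cdot B]=E\langle Q,T\rangle .$$
Integrating $\operatorname{div}(|T|^2\nabla p)$ and using (2) gives
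$$\|Ts\|^2=N\|T\|^2-E\big[s\cdot\nabla|T|^2\big]\le N\|T\|^2+C\|Ts\|\,\|\nabla T\|.$$
Thus $\|B\|\le\sqrt N\|T\|+C\|\nabla T\|$. By (11) and (12), $\|B\|^2\le(1+o(1))N^2\Lambda$. It follows that
$$X:=\min_{c\in\mathbb R}\|s-cB\|^2=N-\frac{(E[s\cdot B])^2}{\|B\|^2}\le N-(1-o(1))\Lambda .$$
By (3), $E[A\cdot(s-cB)]=2(1-2\epsilon)$ and $\|A\|^2\le4\epsilon$. Cauchy–Schwarz gives $(1-2\epsilon)^2\le\epsilon X$, hence $1/\epsilon\le X+4$. This proves (8).

### 3.2 A guess that attains the bound

Suppose now that copy $i$ is measured along $m_i$, with result $x_i=\pm1$, and that $\Delta\to0$. Write
$$t_i=m_i\cdot n,\qquad \xi_i=x_i-t_i,\qquad \delta_i^2=1-t_i^2,\qquad \omega_i^2=\delta_i^2+\eta .$$
Given $n$, the $\xi_i$ are independent and centred, with $|\xi_i|\le2$, and both $|\xi_i|$ and $\xi_i^2$ have mean $\delta_i^2$. Let $R_i$ be the reflection of the tangent plane that fixes $Pm_i$. Then
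$$s=\sum_i\xi_i\frac{Pm_i}{\delta_i^2},\qquad NZ=\sum_iR_i,\qquad \sum_i\frac1{\omega_i}\le2N\Gamma .$$
We also have $\Gamma\ge1/2$, and $\int\omega_i^{-2j}dn\le C\eta^{1-j}$ for $j=2,3$.

The guess is built in two steps. The first is insensitive to rare outcomes, and the second corrects for them. We fix an integer $J$, which will tend to infinity after $N$.

**A moment estimate.** Let $z_i$ list the monomials of degree at most $2J-1$ in the coordinates of $m_i$. Put $Y=N^{-1/2}\sum_i\xi_iz_i$, and let $Y_1=N^{-1/2}\sum_i\xi_im_i$ be its part of degree one.

Fix $n$. Let $a_i$ be vectors in a space with a Hilbert seminorm, and put $S=\sum_i\xi_ia_i$ and $\Sigma=\sum_i\delta_i^2|a_i|^2$. Then, conditionally on $n$,
$$Ee^{c|Y|}\le C,\qquad E\,e^{c|Y|}|S|^2\le C\Sigma,\qquad E\,e^{c|Y|}|S|^4\le C\Sigma\Big(\Sigma+\max_i|a_i|^2\Big).\tag{13}$$
Here $C$ depends only on $c$ and $J$. With $Y_1$ in place of $Y$, it depends only on $c$.

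Indeed, $e^{c|Y|}$ is at most the sum of $e^{\gamma\cdot Y}$ over the vectors $\gamma$ with entries $\pm c$. Each term has bounded mean, by Hoeffding's lemma. Reweighting by such a term keeps the $\xi_i$ independent and multiplies the law of each by $1+O(N^{-1/2})$. Their second and fourth moments remain $O(\delta_i^2)$, and their means become $O(\delta_i^2/\sqrt N)$. By Cauchy–Schwarz, the new mean of $S$ is $O(\sqrt\Sigma)$. Expanding the moments of the centred sum gives (13).

**First step.** The matrix $\mathsf C=N^{-1}\sum_i m_im_i^T$ tends to one third of the identity. Let $u_0$ be the direction of the tomographic estimate $\mathsf C^{-1}N^{-1}\sum_i x_im_i$, chosen arbitrarily if this vector vanishes. For large $N$ we have $|u_0-n|\le7|Y_1|/\sqrt N$. Define
$$V_i(v)=\sum_{j=0}^{J-1}(m_i\cdot v)^{2j}P_vm_i,\qquad \tilde u=u_0+\frac2N\sum_i(x_i-m_i\cdot u_0)V_i(u_0),\qquad u=\frac{\tilde u}{|\tilde u|}.$$
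Weak convergence of $\nu$ gives, uniformly in $v$,
$$\frac2N\sum_iV_i(v)m_i^T\longrightarrow\left(1-\frac1{2J+1}\right)P_v .$$
The field $N^{-1}\sum_i\xi_iV_i(v)$ is a polynomial in $v$ whose coefficients are $O_J(|Y|/\sqrt N)$. Substituting $x_i-m_i\cdot u_0=\xi_i-m_i\cdot(u_0-n)$, we obtain for large $N$
$$\sqrt N\,|\tilde u-n|\le\ell+\frac4J|Y_1|+\frac{C_J|Y|^2}{\sqrt N},\qquad \ell=\Big|\sum_i\xi_ib_i\Big|,\qquad b_i=\frac{2V_i(n)}{\sqrt N}.$$
The correction to $u_0$ is tangent at $u_0$, so $|\tilde u|\ge1$ and therefore $|u-n|\le|\tilde u-n|$.

Write $u=\exp_n(a)$, with $|a|$ the geodesic distance, and put $\rho=\sqrt N|a|$. Since $|Y|\le C_J\sqrt N$, enlarging $C_J$ gives
$$\rho\le\ell+\frac4J|Y_1|+\frac{C_J|Y|^2}{\sqrt N},\qquad \rho\le C_J|Y|.\tag{14}$$
In particular, (13) absorbs any factor $e^{c\rho}$. Moreover,
$$E[\ell^2\,|\,n]=\frac4N\sum_i(1-t_i^{2J})^2\le4.\tag{15}$$

**Second step.** Put $\omega_i(v)^2=1-(m_i\cdot v)^2+\eta$, and define the guess $M$ by
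$$W_i(v)=\frac{P_vm_i}{\omega_i(v)^2},\qquad H=u+\frac2N\sum_i(x_i-m_i\cdot u)W_i(u),\qquad M=\frac H{|H|}.$$
With $d=u-n$ and $G(v)=\sum_i\xi_iW_i(v)$, this reads
$$NH=Nu-2\sum_i(m_i\cdot d)W_i(u)+2G(u).\tag{16}$$
The function $\omega_i(v)$ is 1-Lipschitz and at least $N^{-1/2}$. Differentiating $W_i$ componentwise, we have
$$|\nabla^jW_i(v)|\le\frac{C_j}{\omega_i(v)^{1+j}},\qquad \omega_i(v)\ge\frac{\omega_i}{1+\sqrt N\operatorname{dist}(v,n)},\qquad |m_i\cdot d|\le\omega_i|a|(1+\rho).\tag{17}$$

In the first two terms of (16), replace $Pu$ by $a$, $W_i(u)$ by $W_i(n)$, and $m_i\cdot d$ by $m_i\cdot a$. By (17), the total error is at most
$$CN|a|^3+C|a|^2(1+\rho)^3\sum_i\omega_i^{-1}.$$
Next,
$$2(m_i\cdot a)W_i(n)=\Big(1-\frac\eta{\omega_i^2}\Big)(P+R_i)a,\qquad |a|\sum_i\frac\eta{\omega_i^2}\le2\rho\Gamma .$$
Hence
$$P\Big[Nu-2\sum_i(m_i\cdot d)W_i(u)\Big]=-NZa+O\big((1+\rho)^5\Gamma\big).\tag{18}$$
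By (7) and (13), this error has mean square $o(\Lambda)$.

To control $G$ at the random point $u$, we use, for $j=0,2$, the seminorms
$$[\varphi]_j^2=\sum_{l=j}^{j+2}N^{1-l}\int|\nabla^l\varphi(v)|^2\,e^{-\sqrt N\operatorname{dist}(v,n)}\,dv .$$
The Sobolev inequality on discs of radius $N^{-1/2}$, together with (17), gives
$$\sup_{\operatorname{dist}(v,n)\le|a|}N^{-j}|\nabla^jG(v)|^2\le Ce^\rho[G]_j^2,\qquad [W_i]_j^2\le CN^{-j}\omega_i^{-2-2j}.\tag{19}$$
The remainder in the first-order Taylor expansion of $G(u)$ about $n$ is thus at most $C\rho^2e^{\rho/2}[G]_2$. By (13), its mean square is at most $C_JN^{-2}\sum_i\int\omega_i^{-4}dn=O_J(1)$.

The constant term of the expansion satisfies
$$\|G(n)-s\|^2=\sum_i\int\eta^2\omega_i^{-4}dn=O(1).$$
The linear term is
$$2P\,\partial_aG(n)=\sum_i\xi_iq_ia-2\Big(\sum_i\xi_i\frac{t_i\eta}{\omega_i^4}\Big)a,\qquad q_i=\frac{2t_i\delta_i^2}{\omega_i^4}R_i .$$
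By (13), its second part has mean square at most $C_JN^{-1}\sum_i\int\eta^2\omega_i^{-6}dn=O_J(1)$.

It remains to account for the normalisation of $H$. Equations (13) and (19), with $j=0$, give $E|G(u)|^4=O_J(N^2)$. By (16) and (17),
$$|H-u|\le\frac2N|G(u)|+C|a|(1+\rho)^2 .$$
Thus $|H-u|$ and $|H-n|$ have fourth moments $O_J(N^{-2})$. As $|H|\ge1$, we have $|M-n|\le|H-n|$ and $|PM-PH|\le|H-n|\,|H-u|$. Therefore
$$E(1-f)^2=O_J(N^{-2}),\qquad N^2\|A-PH\|^2=O_J(1).\tag{20}$$
Collecting all these estimates, we arrive at
$$\|NA-2s+Ka\|^2=o(\Lambda),\qquad K=NZ-\sum_i\xi_iq_i.\tag{21}$$

**The main term.** We have $|Ka|^2=|K|^2\rho^2/N$, and
$$\|K\|^2=N^2\Delta+\sum_i\int\frac{4t_i^2\delta_i^6}{\omega_i^8}\,dn=N(\Lambda+O(1)).$$
Given $n$, independence shows that the covariance of $|K|^2$ and $\ell^2$ is
$$-2\sum_iE[\xi_i^3]\langle NZ,q_i\rangle|b_i|^2+2\sum_{i\ne j}\delta_i^2\delta_j^2\langle q_i,q_j\rangle\,b_i\cdot b_j+\sum_i\operatorname{Var}(\xi_i^2)|q_i|^2|b_i|^2 .$$
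Each of the three sums is $O_J(N)$, because $\delta_i^2|q_i|\le2$, $|q_i|\le2N$ and $|b_i|^2\le C_J/N$. With (15), this gives
$$E|K|^2\ell^2\le4N(\Lambda+O_J(1)).$$
By (13), we also have $E|K|^2|Y_1|^2\le C\|K\|^2$, with $C$ independent of $J$, and $E|K|^2|Y|^4\le C_J\|K\|^2$. Equation (14) then yields
$$\|Ka\|\le\big(2+C/J+o(1)\big)\sqrt\Lambda .$$
Inserting this, (20) and (21) into (4), we obtain
$$\epsilon\le\frac1N+\big(1+C/J+o(1)\big)\frac\Lambda{N^2}.$$
The optimal guess does at least as well for every $J$. Together with (8), this proves (9).

Notice that the fluctuation of the Hessian $Q$ plays the role of Efron's statistical curvature, which governs the second-order loss in regular models [12]. Here its mean square diverges, and the loss is logarithmic rather than bounded.

## 4. Optimal axes

Let $\Delta_k$ be the infimum of (5) over symmetric probability measures supported on $k$ axes. The lower bounds below hold for every zero-mean $\nu$ with at most $q=2k$ atoms, so they cover POVMs with $2k$ outcome directions as well.

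The sum (5) is a squared cubature error in the Sobolev space $H^2$. The order $k^{-2}$ is classical for such errors [13]. We shall find the constant.

### 4.1 Low $k$ cases

For fixed $k$, equation (8) gives
$$\liminf_{N\to\infty}N(1-F)\ge\frac1{1-\Delta_k}.\tag{22}$$
For $k=3$, equation (6) and $h\le\ln2$ show that $1-\Delta_3=\frac43\ln2$, in agreement with [8]. No three axes, in any proportions, can therefore give a coefficient below $3/(4\ln2)=1.0820\ldots$. The value $13/12=1.0833\ldots$ of [2] is within $0.13\%$ of this bound. For the six axes through the faces of a dodecahedron, (6) and (8) give the lower bound $1.0177\ldots$, to be compared with the value $1.018$ of [6].

For general $k$ we use the heat kernel $\mathcal K_\tau=\sum_l(2l+1)e^{-\lambda_l\tau}P_l$. The Cheeger–Yau comparison theorem [14], applied to the sphere, states that
$$\mathcal K_\tau(y\cdot y')\ge\tau^{-1}e^{-\operatorname{dist}(y,y')^2/4\tau}.\tag{23}$$
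From (5),
$$\Delta\ge4\int_0^\infty\tau\,\mathcal E(\tau)\,d\tau,\qquad \mathcal E(\tau)=\iint\mathcal K_\tau\,d\nu\,d\nu-1=\sum_{l\ge2}e^{-\lambda_l\tau}e_l\ge0.\tag{24}$$
The squared masses of the atoms add up to at least $1/q$, so $\mathcal E(\tau)\ge1/(q\tau)-1$. Integrating up to $\tau=1/q$, we find
$$\Delta_k\ge\frac1{2k^2}\qquad\text{for every }k.\tag{25}$$

### 4.2 Asymptotic anisotropy

Let $\mathcal A$ be the triangular lattice of unit cell area. Its dual is a rotated copy of itself. We prove that
$$\lim_{k\to\infty}k^2\Delta_k=\kappa,\qquad \kappa=\frac1{\pi^2}\sum_{x\in\mathcal A\setminus0}|x|^{-4}=\frac34\left(1-\frac1{2^2}+\frac1{4^2}-\frac1{5^2}+\cdots\right)=0.5859\ldots\tag{26}$$

**Lower bound.** We use the following computer-assisted theorem [9]. *For every $\alpha>0$ there is a real radial Schwartz function $\varphi$ on $\mathbb R^2$ such that $\varphi(x)\le e^{-\pi\alpha|x|^2}$ and $\hat\varphi\ge0$ everywhere, with equality in the first inequality on $\mathcal A\setminus0$ and in the second on $\mathcal A^*\setminus0$.*

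Put $\theta(\alpha)=\sum_{x\in\mathcal A}e^{-\pi\alpha|x|^2}$. Poisson summation gives
$$\hat\varphi(0)+1-\varphi(0)=\theta(\alpha),\qquad \alpha\theta(\alpha)=\theta(1/\alpha).$$
We apply the linear programming argument of Cohn and Kumar [15] locally, allowing unequal masses.

Fix $\zeta>0$ and divide the sphere into finitely many small cells. Map each cell to the plane by the inverse exponential map at its centre, which does not decrease distances. Then multiply all lengths by $\sqrt{q/4\pi}$. If the cells are small enough, their images lie in dilates $\Omega_j$ of fixed polygons, of total area at most $(1+\zeta)q$, at a distance of order $\sqrt q$ from $\partial\Omega_j$. Let $\mu_j$ be the image of the part of $\nu$ in cell $j$, and let $M_j$ be its mass.

Take $\tau=1/(\alpha q)$ in (23) and discard pairs in different cells. Bound the Gaussian below by $\varphi$ for distinct atoms, and keep its value $1\ge\varphi(0)$ for coincident ones. This gives
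$$\frac{\mathcal E(\tau)+1}{\alpha q}\ge\sum_j\iint\varphi(x-x')\,d\mu_j\,d\mu_j+\frac{1-\varphi(0)}q .$$
Since $\hat\varphi\ge0$, the signed measure $\mu_j-M_j\mathbf 1_{\Omega_j}dx/|\Omega_j|$ has nonnegative $\varphi$-energy. Expanding this energy and using the decay of $\varphi$, we obtain
$$\iint\varphi\,d\mu_j\,d\mu_j\ge\big(\hat\varphi(0)-o(1)\big)\frac{M_j^2}{|\Omega_j|}.$$
By Cauchy–Schwarz, $\sum_jM_j^2/|\Omega_j|\ge1/((1+\zeta)q)$. Letting $q\to\infty$ and then $\zeta\to0$ gives
$$\liminf\mathcal E\big(1/(\alpha q)\big)\ge\theta(1/\alpha)-1 .$$
Fatou's lemma in (24) now yields
$$\liminf q^2\Delta\ge4\int_0^\infty z\,(\theta(z)-1)\,dz=4\kappa .$$

**Upper bound.** By (5), $\sqrt\Delta$ is the maximum of $\int\phi\,d\nu$ over functions $\phi\in H^2$ that have no harmonics of degree $0$ or $1$ and satisfy
$$\|\phi\|_*^2:=\tfrac14\|\mathcal L\phi\|^2-\tfrac12\|\nabla\phi\|^2\le1 .$$

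Fix $\zeta>0$. Smoothing a fine, centrally symmetric triangulation gives a partition of unity $\{\psi_j\}$ whose supports have total $dn$-measure at most $1+\zeta$. On each support, take area-preserving coordinates in which the metric is within $\zeta$ of the Euclidean one.

Place in each chart a triangular lattice of cell area $4\pi\beta$, with $\beta=(1+2\zeta)/q$. Opposite charts receive opposite lattices. Give each point $x$ of the $j$th lattice the mass $\beta\psi_j(x)$. For large $q$, this defines a symmetric measure $\nu'$ with at most $q$ atoms and total mass $1+o(1)$.

Let $\mathcal L_0$ be the flat Laplacian of a chart, and let $w_j$ be the periodic solution of mean zero of
$$\mathcal L_0w_j=4\pi\beta\sum_x\delta_x-1 .$$
By Parseval's identity, $w_j^2$ has mean $\kappa\beta^2$. Also $w_j/\beta\to0$ weakly in $L^2$ as $q\to\infty$. For $\phi$ of mean zero,
$$\int\phi\,d\nu'=\sum_j\int w_j\,\mathcal L_0(\psi_j\phi)\,dn .\tag{27}$$

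Take maximisers $\phi_q$ and pass to any subsequence that converges weakly in $H^2$, with limit $\phi$. The fixed function $\phi$ contributes $o(\beta)$ to (27). The difference $\phi_q'=\phi_q-\phi$ tends to zero in $H^1$, by Rellich's theorem, and $\limsup\|\phi_q'\|_*\le1$. Therefore
$$\|\nabla^2\phi_q'\|\le\|\mathcal L\phi_q'\|\le2+o(1).$$
Up to terms that vanish in $L^2$,
$$\mathcal L_0(\psi_j\phi_q')=\psi_j\big(\mathcal L\phi_q'+O(\zeta)|\nabla^2\phi_q'|\big).$$
Finally, $(\sum_j\psi_j|w_j|)^2\le\sum_j\psi_jw_j^2$, and the integral of the right-hand side is $(\kappa+o(1))\beta^2$. Cauchy–Schwarz in (27) gives
$$\int\phi_q\,d\nu'\le\big(2+C\zeta+o(1)\big)\sqrt\kappa\,\beta .$$
Normalising $\nu'$ and letting $\zeta\to0$, we obtain $\limsup q^2\Delta_k\le4\kappa$. This completes the proof of (26).

### 4.3 Asymptotic fidelity

Let $F(N,k)$ be the best fidelity of a fixed von Neumann scheme with at most $k$ distinct axes. Draw the axes of the $N$ copies independently from a symmetric measure of anisotropy $\Delta$. Since $Z=N^{-1}\sum_iR_i$ and $|R_i|=1$, the resulting scheme has expected anisotropy at most $\Delta+1/N$. Some choice of axes therefore achieves this value, and the extra $1/N$ changes $\Lambda$ by at most one.

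Combining (8), (9) and (26), we conclude that, *as $N,k\to\infty$ at any relative rate,*
$$\boxed{\,F(N,k)=1-\frac1N-(1+o(1))\left(\frac{\kappa}{Nk^2}+\frac{2\ln N}{N^2}\right).}\tag{28}$$
Equivalently, the least loss is $(1+o(1))(\kappa N/k^2+2\ln N)$.

With no restriction on the number of axes, the optimum is
$$F=1-\frac1N-(2+o(1))\frac{\ln N}{N^2},\tag{29}$$
and by (8) general POVMs cannot improve on it. A $k$-axis scheme can reach (29) if and only if $k^2\ln N/N\to\infty$.

The random scheme of [3] also attains (29). For independent uniform axes, $\Delta$ has mean $1/N$. By the bounded differences inequality, $\sqrt\Delta\le2N^{-1/4}$ except with probability at most $e^{-\sqrt N/2}$. Since (9) holds for arbitrary sequences, it is uniform on this event and can be averaged over the axes.

## 5. Conclusions

We have determined how far fixed local measurements remain from the collective bound for a pure qubit. With $k$ optimally placed axes, the coefficient $13/12$ becomes $1+(\kappa+o(1))/k^2$. The axes that achieve this form locally a triangular lattice, and their anisotropy is smaller than that of $k$ random axes by a factor of order $k$. Further axes stop helping beyond $k\approx\sqrt{N/\ln N}$. A loss of $2\ln N$ copies then remains, which no fixed individual measurement can remove.

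We have not proved that $13/12$ is exactly optimal among three axes, only that it is within $0.13\%$ of the optimum. The bounded term in the loss and the extension to higher dimensions are also left open.
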